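# A Vanishing Fraction of Extra Correct Constraints Can Make Semi-supervised Clustering as Hard as Continuous LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Input pattern assisted matrix completion recovers a clustering from a few random pairwise constraints when the membership vectors are linear functions of the input patterns. Its exact recovery guarantee survives the addition of any further correct constraints. We ask whether such a guarantee is possible when the clusters are merely linearly separable. Assuming the hardness of continuous learning with errors, the answer is no.

For every fixed $\delta\in(0,1/2)$ we construct data sets with $r$ clusters, each separated from the rest by a hyperplane with inverse polynomial margin. On these data sets, polynomially many uniformly random constraints let a spectral method recover almost all clusters exactly. If an $r^{-1/2+\delta}$ fraction of the constraints comes from another distribution, and every answer is still correct, no polynomial time algorithm clusters a constant fraction of the points correctly. This holds for any polynomial number $m$ of constraints, provided the number of points is a polynomial much larger than $(rm)^2$. The exponent $1/2$ is the threshold for sampling bias on these instances. It follows that no efficiently solvable relaxation can confine its feasible set near the true similarity matrix, even under exactly uniform sampling.

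## 1. Introduction

Semi-supervised clustering uses must-link and cannot-link constraints to find a target partition. Yi et al. (2013) asked for a convex formulation of this task with a bound on the number of constraints. Their solution rests on the following assumption.

**A1.** The membership vectors of the clusters lie in the span of the leading singular vectors of the data matrix.

Under A1 and an incoherence condition, they complete the similarity matrix from a number of random constraints that is logarithmic in the number of points. They point out that A1 is strong, and relax it by allowing a small projection error.

A1 requires a linear function that equals one on a cluster and zero elsewhere. In supervised learning it is enough for a linear function to have the correct sign. With class labels, this weaker condition still gives a convex problem, and sampling bias causes no computational difficulty. One would like the same theory for pairwise constraints.

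We show that, under a standard lattice assumption, it does not exist. We give linearly separable instances with $r$ clusters and the following behavior.

- If all pairs have the same sampling probability up to a factor $1+r^{-1/2-\delta}$, a polynomial time algorithm recovers almost all clusters exactly.
- For a certain distribution that is uniform up to a factor $1+r^{-1/2+\delta}$, no polynomial time algorithm does appreciably better than predicting that no two points share a cluster.

Both statements concern noise-free constraints on a data set much larger than the number of constraints, which is the regime that matrix completion with input patterns was designed for.

The second distribution is a mixture of uniform constraints and a vanishing fraction of other correct constraints. The extra constraints remove no information, and exhaustive search still succeeds. Their effect is purely computational. Since adding constraints can only shrink the feasible set of a relaxation, we also obtain a lower bound for relaxations under exactly uniform sampling. We do not prove hardness for general algorithms under exactly uniform sampling.

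## 2. Related work

Matrix completion with side information was also studied by Xu et al. (2013), and recently with inexact features by Yang & Ma (2026). These analyses need the target matrix to be close to the feature span. Bar-Hillel & Weinshall (2003) showed that learning from equivalence constraints and from class labels have comparable sample complexity. Bao et al. (2020) showed how pairwise supervision yields a binary classifier. With adaptively chosen pairs, $k$-means admits efficient approximation schemes (Ailon et al., 2018; Gamlath et al., 2018).

Hardness for *arbitrary* distributions of pairs follows from the hardness of learning intersections of halfspaces (Klivans & Sherstov, 2009), by comparing every point with one fixed point. That distribution is very far from uniform. Diakonikolas et al. (2025) give statistical query lower bounds for multiclass linear classification with noisy labels. Our answers have no noise, and our lower bound covers all polynomial time algorithms.

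Davidson et al. (2006) observed experimentally that correct constraints can lower the accuracy of common clustering algorithms. Adversaries who add only helpful information go back to Blum & Spencer (1995) and Feige & Kilian (2001). They shift the statistical threshold of community detection (Moitra et al., 2016) and defeat some non-convex methods for matrix completion (Cheng & Ge, 2018). Brennan & Bresler (2020) derived computational lower bounds for semirandom community recovery from variants of the planted clique conjecture. To our knowledge, no such lower bound was known for clustering with pairwise constraints.

We borrow several tools. Distributions that are Gaussian outside one hidden direction are from Diakonikolas et al. (2017). Their lattice-based hardness, and the rejection sampling that produces a comb of thin layers, are due to Bruna et al. (2021). Diakonikolas et al. (2022) and Tiegel (2023) combined such sampling with polynomial feature maps to prove hardness for noisy halfspaces. The new ingredients here are a rotated pair of combs, which puts two points in the central layer together or not at all, and a sequential scan that turns this rare event into an entire clustering.

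## 3. Semi-supervised Clustering from Nearly Uniform Constraints

We first describe the model and then state the results.

### 3.1. The Model

The input patterns $X=(\mathbf x_1,\dots,\mathbf x_n)$ lie in $\mathbb R^d$ and are partitioned into $r$ clusters. The similarity matrix has $S_{st}=1$ if points $s$ and $t$ share a cluster, and $S_{st}=0$ otherwise. We replace A1 by its threshold version.

**A2 (margin $\Delta$).** Each cluster is separated from the union of the others by a hyperplane whose distance from every point is at least $\Delta\max_s\|\mathbf x_s\|$.

The algorithm receives $X$ and a list $\Omega$ of $m$ constraints $(s,t,S_{st})$. The pairs are drawn independently from an unknown distribution $P$ on ordered pairs of distinct indices. We call $P$ **$\beta$-uniform** if $\max P\le(1+\beta)\min P$. In that case

$$P=(1-\beta)U+\beta P', \tag{1}$$

where $U$ is uniform and $P'$ is another distribution. The algorithm is not told which component a constraint came from.

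The *accuracy* of an output partition is the fraction of points placed correctly under the best one-to-one matching of its groups to the clusters.

To state the hardness assumption, let $\rho_s(t)=e^{-\pi t^2/s^2}$. A centered Gaussian of width $s$ has density $\rho_s/s$. Let $G$ be the Gaussian of width one, and let $G_p=G^{\otimes p}$. Put

$$\gamma=2\sqrt p,\qquad \sigma=p^{-4}.$$

A *CLWE sample* with secret unit vector $w\in\mathbb R^p$ is a pair $(y,z)$ with

$$y\sim G_p,\qquad z=\gamma\langle w,y\rangle+e \bmod 1,$$

where $e$ is Gaussian of width $\sigma$. In a *null sample*, $z$ is uniform and independent of $y$.

**Assumption H.** No randomized polynomial time algorithm distinguishes CLWE samples with a uniformly random secret from null samples with inverse polynomial advantage for infinitely many $p$.

Bruna et al. (2021) give a polynomial time quantum reduction to this problem from the worst-case lattice problems GapSVP and SIVP with approximation factor $\tilde O(p/\sigma)$. It applies whenever $\sigma\in(0,1)$, $\gamma\ge2\sqrt p$, and $\gamma/\sigma$ is polynomially bounded. We follow the usual convention of computing with real numbers.

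### 3.2. Main Results

Fix $\delta\in(0,1/2)$ and put $r=p^{\lceil20/\delta\rceil}$, so that $p^{20}\le r^\delta$. Let $m$ and $n$ be any polynomials in $r$ with

$$m\ge r^6,\qquad rm=o(\sqrt n). \tag{2}$$

All limits are taken as $p\to\infty$.

**Theorem 1.** *There is a random instance $(X,S)$ with $d\le r^{1+\delta}$, and an $r^{-1/2+\delta}$-uniform distribution $P$ depending on it, with the following properties.*

1. *With probability $1-o(1)$, the partition is a Voronoi partition and satisfies A2 with margin $r^{-1/2-\delta}$. All but $o(r)$ clusters have $(1+o(1))n/r$ points, and every cluster has at most $(1+o(1))n/r$ points.*
2. *Assume H and fix $a>0$. A polynomial time algorithm given $X$ and $m$ constraints from $P$ has probability $o(1)$ of producing a partition of accuracy at least $a$, or a matrix $\widehat S$ with*

$$\|\widehat S-S\|_F^2\le(1-a)\|S\|_F^2. \tag{3}$$

The zero matrix has error $\|S\|_F^2$, so (3) asks for any constant improvement over the trivial estimate. With a slightly smaller bias, the same instances are easy.

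**Theorem 2.** *Draw the instance of Theorem 1. Let $P$ be any $r^{-1/2-\delta}$-uniform distribution, possibly depending on the instance. With probability $1-o(1)$, Algorithm 1 recovers all but $o(r)$ clusters exactly and returns $\widehat S$ with $\|\widehat S-S\|_F=o(\|S\|_F)$.*

In these instances a pattern is a list of $r$ matrices, $\mathbf x=(y_1y_1^\top,\dots,y_ry_r^\top)$ with $y_i\in\mathbb R^p$. Write

$$\phi_i=\operatorname{vec}(2\pi y_iy_i^\top-I),\qquad \tau=2p^{-4}.$$

**Algorithm 1** Spectral recovery under small bias

1. For each $i\le r$, compute $\widehat T_i=\frac1m\sum_{(s,t)\in\Omega}S_{st}\,\phi_i(\mathbf x_s)\phi_i(\mathbf x_t)^\top$.
2. Reshape the top left singular vector of $\widehat T_i$ as a $p\times p$ matrix. Let $\widehat w_i$ be the top left singular vector of that matrix.
3. Let $\widehat C_i$ be the set of points with $\widehat w_i^\top y_iy_i^\top\widehat w_i\le(3\tau/2)^2$. Discard it if it has more than $2n/r$ points.
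4. Set $\widehat S_{st}=1$ if $s$ and $t$ lie in a common retained set, and $\widehat S_{st}=0$ otherwise.

**Remark.** The obstacle in Theorem 1 is computational. There are $n^{O(dr^2)}$ Voronoi partitions of $X$ into $r$ cells. One with squared error at least $an^2/r$ agrees with all the constraints with probability at most $e^{-am/(2r)}$. By (2) and a union bound, every consistent Voronoi partition is accurate with high probability. The obstacle also disappears with class labels. By A2, the Perceptron algorithm makes $O(r^{1+2\delta})$ mistakes per cluster on any sequence of labeled points.

We now turn to exactly uniform sampling. An *efficient relaxation* assigns a set of matrices $\mathcal K(X,\Omega)$ to each input, subject to two requirements:

- The set can only shrink when constraints are added.
- If $\Omega$ is correct for a partition satisfying A2 with margin $r^{-1/2-\delta}$, the set contains that partition's similarity matrix, and a fixed polynomial time algorithm finds some member of the set.

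The exact recovery guarantee of Yi et al. (2013) has this form, with A1 in place of A2. Let $Z$ hold the leading singular vectors, and let $\mathcal K$ consist of the matrices $ZMZ^\top$ that fit the constraints and have trace norm at most $n$. Since $S$ has trace norm $n$, it is the unique trace norm minimizer exactly when $\mathcal K=\{S\}$.

**Corollary 1.** *Assume H and fix $a>0$. Draw the instance of Theorem 1 and $m$ exactly uniform constraints. For every efficient relaxation, with probability $1-o(1)$, the set $\mathcal K(X,\Omega)$ contains a matrix that violates (3).*

*Proof.* Draw a list $\Omega'$ of $2m$ constraints from the distribution of Theorem 1. By (1), we can couple it with a uniform list $\Omega$ of length $m$ so that $\Omega\subseteq\Omega'$ with probability $1-o(1)$. Compute a member of $\mathcal K(X,\Omega')\subseteq\mathcal K(X,\Omega)$. By Theorem 1, applied with $2m$ constraints, it violates (3) with probability $1-o(1)$. ∎

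The corollary concerns guarantees that hold for the whole feasible set. It does not cover estimators that rely on averaging, such as Algorithm 1.

## 4. Analysis

We call a quantity *negligible* if it is $e^{-\Omega(p)}$. Distances between laws are in total variation, and $p$ is always sufficiently large.

A *point* is a list $(y_1,\dots,y_r)$ of *blocks* in $\mathbb R^p$, and its pattern is $(y_iy_i^\top)_i$. The secret consists of independent uniform unit vectors $w_1,\dots,w_r$. Write $\xi_i=\langle w_i,y_i\rangle$. Cluster $c$ will be supported on

$$|\xi_c|\le\tau,\qquad 2\tau\le|\xi_i|\le3\sqrt p\quad\text{for all } i\ne c. \tag{4}$$

We first give two conditions that imply hardness, and then construct laws that satisfy them.

**Theorem 3.** *Let $D$ be a law on points and $Q$ a law on pairs of points, both depending on the secret. Suppose that $D$ is supported on the $r$ sets (4) and gives each of them mass at most $(1+o(1))/r$. Suppose also that:*

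1. *$Q$ has a density $\omega$ with respect to $D\otimes D$, and $\sup\omega\le(1+\beta)\inf\omega$ for some $\beta\le1$.*
2. *Polynomially many independent points from $D$ and pairs from $Q$, with their same-cluster answers, cannot be distinguished in polynomial time from the following null data with inverse polynomial advantage. In the null data, all blocks are independent draws from $G_p$, and the answers are independent coins that equal one with probability $O(1/r)$.*

*Draw $n$ points independently from $D$, and let $P(s,t)$ be proportional to the value of $\omega$ at points $s$ and $t$. Then $P$ is $\beta$-uniform, and the conclusion of Theorem 1(2) holds.*

The proof is in Appendix A.

### 4.1. One Block

The *lift* along $w$ of a real random variable $\xi$ is $\xi w+g$, where $g$ is the projection onto $w^\perp$ of an independent draw from $G_p$. A pair is lifted with two independent copies of $g$.

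**Lemma 1.** *There are laws $O$ and $B$ on $\mathbb R$, a law $C'$ on $\mathbb R^2$, and a number $\alpha\in[1/(9p),1/2]$ with the following properties.*

*(a) $O$ is supported on $|\xi|\le\tau$, and $B$ on $2\tau\le|\xi|\le3\sqrt p$. The number $2\pi\mathbb E_B\xi^2-1$ is negligible.*

*(b) The density of $C'$ with respect to $B\otimes B$ is at most $\Lambda=256p^8$.*

*(c) Put $C=\alpha\,O\otimes O+(1-\alpha)C'$. There are two polynomial time procedures which, given CLWE samples with an unknown secret $w$, produce the lifts of $B$ and of $C$ along $w$. Given null samples, they produce $G_p$ and $G_p\otimes G_p$. All four statements hold up to negligible distance.*

*Proof.* Let $\eta=\sigma\sqrt p=p^{-7/2}$, so that $\tau=4\eta/\gamma$. Write $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer. The noise satisfies $|e|\le\eta$ except with negligible probability. By Poisson summation, the density of $z$ lies in $[1/2,3/2]$.

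*The law $B$.* Draw samples until $\|z\|_{\mathbb T}\ge10\eta$, and return $y$. Each sample is accepted with probability at least $1/2$. Except with negligible probability, the returned $\xi=\langle w,y\rangle$ has $\|\gamma\xi\|_{\mathbb T}\ge9\eta$ and $|\xi|\le3\sqrt p$. Let $B$ be its law conditioned on $2\tau\le|\xi|\le3\sqrt p$. On the set

$$J=\{\xi:\ \|\gamma\xi\|_{\mathbb T}\ge11\eta,\ |\xi|\le3\sqrt p\},$$

a sample is accepted whenever $|e|\le\eta$. Hence

$$dB/dG\ge1/2\quad\text{on }J. \tag{5}$$

Before conditioning, the density with respect to $G$ is a $1$-periodic function of $\gamma\xi$ bounded by $2$. Expand it in a Fourier series and use

$$\int(2\pi\xi^2-1)\,e^{2\pi \mathrm{i} j\gamma\xi}\,dG(\xi)=-2\pi j^2\gamma^2e^{-\pi j^2\gamma^2}.$$

This shows that the mean of $2\pi\xi^2-1$ is negligible. By Cauchy–Schwarz, conditioning changes it negligibly.

*A comb.* Now accept a sample with probability $\frac12\sum_{j\in\mathbb Z}\rho_\sigma(z-j)$, which is at most one. The overall acceptance probability is at least $\sigma/4$. So the accepted projection $u=\langle w,y\rangle$ has density at most $4/\sigma$ with respect to $G$. Averaging over $e$ shows that its Lebesgue density is proportional to

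$$\sum_{j\in\mathbb Z}\rho_1(u)\,\rho_{\sqrt2\sigma}(\gamma u-j).$$

Put $\gamma'=(\gamma^2+2\sigma^2)^{1/2}$. Completing the square shows that this is a mixture in which layer $j$ has weight proportional to $\rho_{\gamma'}(j)$. In that layer, $\gamma u$ is Gaussian with mean $j\gamma^2/\gamma'^2$ and width at most $\sqrt2\sigma$. Thus, except with negligible probability,

$$|j|\le3p,\qquad|\gamma u-j|\le2\eta. \tag{6}$$

Since $\sum_j\rho_{\gamma'}(j)\in[\gamma'-1,\gamma'+1]$, layer zero has weight between $1/(3\sqrt p)$ and $1/2$. Let $\alpha$ be the square of this weight. Let $O$ be the law of layer zero conditioned on $|u|\le\tau$.

*A rotated pair of combs.* Draw two independent comb vectors $y,y'$ and return

$$\frac{y+\sqrt2\,y'}{\sqrt3},\qquad\frac{-\sqrt2\,y+y'}{\sqrt3}.$$

This map is a rotation, so the components orthogonal to $w$ remain independent Gaussians. Let $(\xi,\xi')$ be the projections of the output, and let $j,j'$ be the two layer indices.

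With probability $\alpha$, both indices are zero. We are then rotating two independent centered Gaussians of equal width, which preserves their joint law. This law is negligibly far from $O\otimes O$.

Otherwise $(j,j')\ne(0,0)$. Assume (6) for both vectors. Then $\gamma\xi$ is within $3\eta$ of $(j\sqrt3+j'\sqrt6)/3$. Let $\ell$ be the integer nearest to the latter number. The four algebraic integers

$$\pm j\sqrt3\pm j'\sqrt6-3\ell$$

are nonzero, because $1,\sqrt3,\sqrt6$ are linearly independent over $\mathbb Q$. Their product is a norm from $\mathbb Q(\sqrt2,\sqrt3)$, and hence is a nonzero integer. Each has absolute value at most $27p$, so each has absolute value at least $(27p)^{-3}$. Therefore

$$\|\gamma\xi\|_{\mathbb T}\ge\tfrac13(27p)^{-3}-3\eta\ge11\eta.$$

Also $|\xi|\le3\sqrt p$ by (6), so $\xi\in J$. The same argument with $(j',-j)$ in place of $(j,j')$ gives $\xi'\in J$.

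Let $C'$ be the law of $(\xi,\xi')$ conditioned on $(j,j')\ne(0,0)$ and on $(\xi,\xi')\in J\times J$. The conditioning event has probability at least $1/4$. The rotation preserves $G\otimes G$, so $C'$ has density at most $4(4/\sigma)^2$ with respect to $G\otimes G$. Together with (5), this proves (b).

On null samples, acceptance is independent of $y$, so both procedures return independent Gaussians. Stopping each rejection loop after $p^6$ trials causes negligible error. This proves (c). ∎

Say that a block is *hit* if $|\xi|\le\tau$. For $q\le\alpha$, a *pair step of rate $q$* draws the lift of $C$ with probability $q/\alpha$, and the lift of $B\otimes B$ otherwise. A *single step of rate $q$* keeps only the first vector of a pair step.

A pair step hits both vectors with probability $q$, and otherwise hits neither. Given a hit, the projections have law $O\otimes O$. Given no hit, they have density

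$$h=1+\frac{(q/\alpha)(1-\alpha)}{1-q}\left(\frac{dC'}{d(B\otimes B)}-1\right)$$

with respect to $B\otimes B$. Consequently

$$\mathbb Eh=1,\qquad|h-1|\le q\Lambda/\alpha. \tag{7}$$

Integrating out the second coordinate gives the same bounds for a single step.

### 4.2. The Instance

Put $r_0=r-r/p$ and $\varepsilon=p^2/r$. Define a probability distribution on the positive integers by

$$\pi_c\ \propto\ (1-\varepsilon)^{\max(c-r_0,\,0)}.$$

The normalizing constant lies in $[r_0,r]$, and the mass beyond $r$ is negligible. Let $\bar\pi$ be this distribution conditioned on $c\le r$.

The *rate* of a distribution $\mu$ at $i$ is $\mu_i/\sum_{j\ge i}\mu_j$. Scanning $i=1,2,\dots$ and stopping at these rates produces a draw from $\mu$. We use three distributions:

$$\pi_c,\qquad\pi^{=}_c\propto\pi_c^2,\qquad\pi^{\ne}_c\propto\pi_c\sum_{j>c}\pi_j.$$

For two independent draws from the first, $\pi^=$ is the law of their common value given that they agree, and $\pi^{\ne}$ is the law of their minimum given that they differ. In each of the three sequences, a term is at least $(1-\varepsilon)^2$ times the preceding one. So all rates are at most $2\varepsilon$, which is less than $\alpha$.

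The following samplers fill the blocks in the order $1,\dots,r$. Any block not otherwise specified is an independent lift of $B$.

- **One point.** Make single steps at the rates of $(\pi_c)$ until a hit occurs.
- **A must-link pair.** Make pair steps at the rates of $\pi^=$ until a hit occurs.
- **A cannot-link pair.** Until the first hit, choose one of the two points by a fresh fair coin in each block, and give it a single step at the rate of $\pi^{\ne}$. In subsequent blocks, give the point that was not hit single steps at the rates of $(\pi_c)$ until it is hit.

The *pair sampler* first tosses an answer that equals one with probability $\sum_c\pi_c^2=O(1/r)$. It then produces a must-link or cannot-link pair accordingly.

If the scan continued indefinitely, the two hit positions would be independent draws from $(\pi_c)$. So, except with negligible probability, every point satisfies (4) for some $c\le r$, and the answer is correct.

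Let $R_c$ be the product law with the lift of $O$ in block $c$ and lifts of $B$ elsewhere. The next two theorems verify the conditions of Theorem 3.

**Theorem 4.** *Let $b=p^{12}/\sqrt r$. There are laws $\nu_c$ and $Q_{cc'}$ whose densities with respect to $R_c$ and $R_c\otimes R_{c'}$ lie in $[e^{-b},e^b]$ and depend only on the projections $\xi_i$, such that*

$$D=\sum_c\bar\pi_c\nu_c,\qquad Q=\sum_{c,c'}\bar\pi_c\bar\pi_{c'}Q_{cc'}$$

*are negligibly far from the outputs of the point sampler and the pair sampler. For pairs, this holds jointly with the answer.*

*Proof.* Condition on the history of a successful scan: its answer, its fair coins, and its hit positions. The history determines the step taken in every block, and the blocks are conditionally independent.

The conditional density $H$ with respect to $R_c$ or $R_c\otimes R_{c'}$ is therefore a product of at most $r$ factors. Under the reference law these factors are independent. By (7), each has mean one and differs from one by at most

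$$\lambda=2\varepsilon\Lambda/\alpha=O(p^{11}/r).$$

Each factor $h$ thus satisfies $|\log h|\le2\lambda$ and $-\lambda^2\le\mathbb E\log h\le0$. Hoeffding's inequality gives

$$|\log H|\le r\lambda^2+2\lambda\sqrt{rp}\le b/2$$

outside a set of reference probability at most $2e^{-p/2}$.

Moreover, $\mathbb EH^2\le(1+\lambda^2)^r\le e$. By Cauchy–Schwarz, the integral of $H$ over the exceptional set is also negligible. Replace $H$ by one on that set and renormalize. This changes the law negligibly and gives a density in $[e^{-b},e^b]$.

Define $\nu_c$ and $Q_{cc'}$ by averaging the modified laws over the histories with the given hit positions. Averaging preserves the density bounds. In a successful scan, the hit positions have law $\bar\pi$ or $\bar\pi\otimes\bar\pi$, and the scan fails with negligible probability. ∎

**Theorem 5.** *Under H, the laws $D$ and $Q$ satisfy condition 2 of Theorem 3.*

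*Proof.* By Theorem 4, we may use the samplers in place of $D$ and $Q$. For $0\le i\le r$, define the hybrid $\mathcal H_i$ as follows. Toss all answers as before. In every sample, generate blocks $1,\dots,i$ by the scan, and fill the later blocks with independent draws from $G_p$. Then $\mathcal H_r$ is the output of the samplers and $\mathcal H_0$ is the null data.

Suppose we are given samples that are either CLWE or null. Choose $i$ uniformly from $\{1,\dots,r\}$, and choose $w_1,\dots,w_{i-1}$ ourselves. Generate the first $i-1$ blocks of all samples by running the procedures of Lemma 1 on CLWE samples that we make ourselves. Since we know these secrets, we know which of these blocks were hit. We therefore know which step the scan prescribes in block $i$ of each sample.

Carry out those steps by running the procedures of Lemma 1 on the given samples. Fill all later blocks with Gaussians. This does not require knowing whether block $i$ was hit.

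Up to negligible distance, the result is $\mathcal H_i$ if the given samples are CLWE, and $\mathcal H_{i-1}$ if they are null. A test with advantage $\zeta$ between $\mathcal H_r$ and $\mathcal H_0$ therefore gives a CLWE test with advantage $\zeta/r$, up to a negligible term. ∎

**Proof of Theorem 1.** Draw $n$ points independently from $D$. The laws $R_c$ have disjoint supports, so Theorem 4 gives

$$\omega=\frac{dQ}{d(D\otimes D)}\in[e^{-3b},e^{3b}].$$

Since $e^{6b}\le1+r^{-1/2+\delta}$, Theorems 3 and 5 supply the distribution $P$ and prove part 2.

For part 1, the dimension is $d=rp^2\le r^{1+\delta}$. The cluster sizes follow from Chernoff bounds. Except with negligible probability, every block of every point has $\|y_i\|^2\le10p$, so all patterns have norm at most $10p\sqrt r$.

Let $\mathbf v_c$ be the pattern-space vector with $w_cw_c^\top$ in block $c$ and zero elsewhere. It has unit norm, and $\langle\mathbf v_c,\mathbf x\rangle=\xi_c^2$. By (4), this quantity is at most $\tau^2$ on cluster $c$ and at least $4\tau^2$ elsewhere. So A2 holds with margin

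$$\frac{3\tau^2/2}{10p\sqrt r}\ge r^{-1/2-\delta}.$$

Finally, $\|\mathbf x+\mathbf v_c\|^2=\|\mathbf x\|^2+2\xi_c^2+1$. Hence the clusters are the Voronoi cells of the centers $-\mathbf v_c$. ∎

Theorem 2 is proved in Appendix B.

## 5. Conclusions

When membership vectors are linear in the input patterns, exact recovery by convex programming tolerates any additional correct constraints. Under the CLWE assumption, no efficient method has this property once the membership vectors are only thresholds of linear functions. On our instances, the change from nearly exact recovery to no recovery occurs at a sampling bias of about $r^{-1/2}$.

The proof needs a growing number of clusters, a vanishing fraction of which are small. It leaves open the case of a fixed number of clusters and the case of exactly equal cluster sizes. It also leaves open whether a polynomial time algorithm can recover every partition satisfying A2 with inverse polynomial margin from exactly uniform constraints. By Theorem 1, under H any such algorithm must depend on that uniformity.

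## A. Proof of Theorem 3

The distribution $P$ is $\beta$-uniform by condition 1. Draw $m'=m+1$ constraints, and reserve the last one for testing.

**From a finite data set to independent pairs.** Fix the secret. Call the experiment in the theorem $\mathcal E$. In a second experiment $\mathcal E'$, choose $m'$ disjoint ordered pairs of indices uniformly. Fill them with independent draws from $Q$, and fill the other indices independently from $D$.

Let $\bar\omega$ be the average of $\omega$ over the $n(n-1)$ ordered pairs of data points. For a fixed sequence of disjoint index pairs, the density of $\mathcal E$ with respect to $D^{\otimes n}$ is

$$\frac{\prod\omega}{(n(n-1)\,\bar\omega)^{m'}},$$

where the product runs over the selected pairs. The density of $\mathcal E'$ is at least $\prod\omega/(n(n-1))^{m'}$. The ratio of the second density to the first is therefore at least $\bar\omega^{m'}\ge1-m'|\bar\omega-1|$.

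In $\mathcal E$ the points are independent, so $\bar\omega$ is a bounded U-statistic with mean one and variance $O(1/n)$. Some index repeats with probability $O(m^2/n)$. The distance between the experiments is thus

$$O(m^2/n+m/\sqrt n)=o(1/r). \tag{8}$$

**From an estimate to a set of pairs.** Let $\mathcal M=\{(s,t):S_{st}=1\}$. With probability $1-o(1)$, every cluster has at most $(1+o(1))n/r$ points, and then $|\mathcal M|=\|S\|_F^2=(1+o(1))n^2/r$. We claim that a successful output can be converted efficiently into a set $E$ of pairs with

$$|E|\le Kn^2/r,\qquad|E\cap\mathcal M|\ge n^2/(Kr), \tag{9}$$

where $K$ depends only on $a$.

If (3) holds, then $\|\widehat S\|_F^2\le4|\mathcal M|$ and $\langle\widehat S,S\rangle\ge a|\mathcal M|/2$. Let $E=\{(s,t):\widehat S_{st}\ge a/4\}$. Then $|E|\le64|\mathcal M|/a^2$. The entries of $\widehat S$ on $E\cap\mathcal M$ sum to at least $a|\mathcal M|/4$. Cauchy–Schwarz gives $|E\cap\mathcal M|\ge a^2|\mathcal M|/64$.

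If the output is a partition of accuracy at least $a$, discard its groups with more than $4n/(ar)$ points. At most $ar/4$ groups are discarded, so at least $an/2$ correctly placed points remain. Let $E$ consist of the pairs within the remaining groups. Then $|E|\le4n^2/(ar)$. The correctly placed points lie in at most $r$ groups, so Cauchy–Schwarz gives $|E\cap\mathcal M|\ge(an/2)^2/r$. This proves (9).

**The test.** Suppose the algorithm succeeds with probability bounded away from zero for infinitely many $p$. Run it on the patterns and the first $m$ constraints, and form $E$. Accept if $|E|\le Kn^2/r$, the reserved pair lies in $E$, and its answer is one.

In $\mathcal E$, the reserved pair is a fresh draw from $P$. The diagonal contributes only $n=o(n^2/r)$ pairs to (9), so the test accepts with probability $\Omega(1/r)$. By (8), the same holds in $\mathcal E'$.

Now replace the samples in $\mathcal E'$ by null data. Given the algorithm's input, the reserved pair is uniform among pairs of unused indices, and its answer is an independent coin. The test accepts with probability $O(1/r^2)$. Its advantage is $\Omega(1/r)$, which contradicts condition 2. ∎

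## B. Proof of Theorem 2

For a pair of points, let $\psi$ be the list of matrices $\phi_i(\mathbf x)\phi_i(\mathbf x')^\top$, $i\le r$, multiplied by the same-cluster indicator. Regard $\psi$ as one vector, and write $T=(T_i)_i=\mathbb E_{D\otimes D}\psi$.

**The signal.** Put $v_i=\operatorname{vec}(w_iw_i^\top)$. Under $\nu_c$, the component of $y_i$ orthogonal to $w_i$ is an independent Gaussian. Hence

$$\mathbb E_{\nu_c}\phi_i=\mu_{ci}v_i,\qquad\mu_{ci}=2\pi\mathbb E_{\nu_c}\xi_i^2-1,$$

and therefore

$$T_i=\Big(\sum_c\bar\pi_c^2\mu_{ci}^2\Big)v_iv_i^\top.$$

For $i\le r_0$ we have $\bar\pi_i\ge1/r$ and $\mu_{ii}=-1+o(1)$. So the coefficient of $v_iv_i^\top$ is at least $1/(2r^2)$.

**A second moment bound.** Under $R_c\otimes R_c$, the blocks of $\psi$ are independent, and each has expected squared norm $O(p^4)$. Their covariance matrix thus has operator norm $O(p^4)$. By Lemma 1(a), the mean of each block other than $c$ is negligible, and the mean of block $c$ has norm at most one. Since $\nu_c\le e^bR_c$ and $\sum_c\bar\pi_c^2=O(1/r)$,

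$$\|\mathbb E_{D\otimes D}\,\psi\psi^\top\|_{\rm op}=O(p^4/r).$$

We have $\mathbb E\|\psi\|^4=O(r^2p^8)$, and (2) gives $n\ge r^{14}$. The variance bound for U-statistics and Markov's inequality show that, with probability $1-o(1)$,

$$\|\mathbb E_U\psi-T\|\le r^{-3},\qquad\|\mathbb E_U\psi\psi^\top\|_{\rm op}=O(p^4/r),\qquad\mathbb E_US_{st}=O(1/r).$$

We may also assume that $\|y_i\|^2\le10p$ for every block of every point. Then $\|\psi\|^2=O(rp^4)$ on all data pairs.

**The estimation error.** Let $\beta=r^{-1/2-\delta}$. For every unit vector $u$, Cauchy–Schwarz gives

$$|\langle u,\mathbb E_P\psi-\mathbb E_U\psi\rangle|
\le\beta\,\mathbb E_U|\langle u,\psi\rangle|
\le\beta\sqrt{\mathbb E_US_{st}\cdot\mathbb E_U\langle u,\psi\rangle^2}
=O(\beta p^2/r).$$

Averaging over $m$ constraints adds an error with expected squared norm $O(rp^4/m)$. So, with probability $1-o(1)$,

$$\sum_i\|\widehat T_i-T_i\|_F^2=O\big(p^4r^{-3-2\delta}+p^5r^{-5}\big).$$

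The number of indices with $\|\widehat T_i-T_i\|_F>p^{-6}r^{-2}$ is therefore $O(p^{16}r^{1-2\delta}+p^{17}/r)=o(r)$.

**Recovery.** Take any other index $i\le r_0$. The standard perturbation bound for the top singular vector of a rank-one matrix, applied twice, shows that $\widehat w_i$ is within $O(p^{-6})$ of $\pm w_i$. For every data point,

$$\big|\,|\langle\widehat w_i,y_i\rangle|-|\xi_i|\,\big|=O(p^{-11/2})<\tau/2.$$

By (4), $\widehat C_i$ is exactly cluster $i$, and it is retained.

Only $o(r)$ indices remain. Their true clusters and retained sets each have at most $2n/r$ points. Together they contribute $o(n^2/r)=o(\|S\|_F^2)$ to the squared error. ∎
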